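# IRIS: Finite-Sample Confidence Intervals for Latent Responses in Gaussian Multi-Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value decomposition (SVD) of the coefficient matrix describes a multi-response regression through latent layers. Existing confidence intervals for its components are asymptotic. Their coverage rests on properties of the unknown matrix, such as low rank, sparsity, an eigengap, or nearly orthogonal factors. We construct intervals whose coverage needs none of these. We assume a fixed design of full column rank $p\le n/2$ and Gaussian noise with unknown covariance, and we allow any number $q$ of responses. The method adds residuals to the least-squares estimate as an imaginary part and continues the SVD to complex matrices. Its intervals for linear functionals of the singular vectors and factor vectors, with the usual sign alignment, are valid in finite samples for every coefficient matrix. They become the whole line when the data cannot isolate the layer. Under explicit signal-to-noise conditions, which allow small eigengaps and any rank, their length is asymptotically that of the oracle Wald interval. Coverage follows from a dimension-free inequality for holomorphic functions of a Gaussian mean on pseudoconvex domains.

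*Running title*: IRIS

## 1 Introduction

In multi-task learning, the SVD of a regression coefficient matrix pairs combinations of features with combinations of responses [17]. Interpreting a layer requires error bars for its entries. Zheng, Zhou, Fan and Lv [20] gave such error bars for left factor vectors and singular values, and Zheng, Zhou and Lv [21] treated right factor vectors with the SOFARI-R procedure. These intervals are justified asymptotically when the rank is known, the factors are sparse and nearly orthogonal, and the singular values are well separated. All of these conditions concern the matrix being estimated. This paper asks whether coverage can be guaranteed without them, at no first-order cost in length.

We propose imaginary-residual inference for the SVD (IRIS). For Gaussian noise with unknown covariance and a design of full column rank $p\le n/2$, we prove two properties.

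1. The intervals are valid in finite samples for every coefficient matrix and every $q$ (Theorem 2).
2. Under explicit signal-to-noise conditions, their length is asymptotically that of the Wald interval with the Cramér–Rao variance (Theorem 3). For a well-conditioned design, a singular value, gap and noise level of constant order, and a target with variance of order $1/n$, it suffices that $p+q=o(n)$.

Earlier distribution theory for eigenvectors and singular vectors includes [2, 9, 13], and [22] gives a recent general expansion. Small eigengaps are studied in [1, 5]. The closest result is that of Agterberg [1]. For a symmetric $N\times N$ matrix of known rank $r_0$ in white Gaussian noise of level $\sigma$, his intervals are asymptotically valid when, among other conditions, the gaps dominate $\sigma r_0^{3/2}\log N$ and the eigenvalues dominate $\sigma r_0\sqrt N\log N$. Tests of a fully specified principal direction that tolerate a vanishing gap are known in fixed dimension [15]. Finite-sample regions follow from perturbation bounds when a lower bound on the gap is supplied beforehand [7]. We know of no earlier interval for a singular vector entry that is both valid for all signal matrices and asymptotically efficient.

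There are two obstacles. The plug-in estimate has a curvature bias that accumulates over $p+q$ directions and depends on the unknown noise covariance. In addition, the $k$th empirical layer need not correspond to the $k$th true layer. Projecting a confidence ellipsoid for the whole matrix avoids both problems, but needs a radius of about $\sqrt{pq}$ noise units.

We show that in complex space a radius of $\sqrt{2\log(1/\epsilon)}$ noise units is enough for error probability $\epsilon$, in every dimension. Two ingredients are due to others. Imaginary noise as a device for removing bias goes back to Stefanski and coauthors [16], and a related cancellation underlies the asymmetric methods of [4, 5]. Klartag [10] proved a sharp Gaussian bound for tubes around zero sets of entire functions. Singular vectors are not entire, so we prove a version of this bound, in codimension one, for the complement of any pseudoconvex set (Theorem 1). We then show that the complex matrices with an isolated $k$th layer form such a set. One inequality therefore removes both obstacles.

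Table 1 compares the methods. IRIS does not cover the sparse regime $p>n$ of [21], except as described in Section 4. Section 2 presents the method and Section 3 its properties. All proofs are in the Supplementary Material.

**Table 1.** A comparison of three procedures.

| | SOFARI-R [21] | Denoising model of [1] | IRIS |
|---|---|---|---|
| Coverage | Asymptotic | Asymptotic | Finite-sample |
| Signal conditions for coverage | Rank, sparsity, gap, orthogonality | Rank, gap, strength | None |
| Gaussian noise covariance | Consistently estimable | White | Arbitrary, unknown |
| Design | $p>n$ allowed | None | Full column rank, $p\le n/2$ |

## 2 Imaginary-residual inference for latent responses

### 2.1 The model and the imaginary residuals

Consider
$$Y=XC^*+E,\qquad E\sim N(0,I_n\otimes\Sigma_e),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is fixed with rank $p\le n/2$ and $C^*\in\mathbb R^{p\times q}$ is arbitrary. Write the SVD as $C^*=\sum_jd_j^*l_j^*r_j^{*T}$ and put $\widehat\Sigma=n^{-1}X^TX$. The right factor vector studied in [21] is
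$$v_k^*=(l_k^{*T}\widehat\Sigma l_k^*)^{1/2}d_k^*r_k^*.$$

For complex arrays, ${}^T$ is the transpose without conjugation and ${}^H$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The derivative of a holomorphic function $f$ in direction $H$ is $\langle\nabla f,H\rangle=\operatorname{tr}(\nabla f^TH)$.

Let $\nu=n-p$. Fix an orthonormal basis $Q\in\mathbb R^{n\times\nu}$ of the orthogonal complement of the columns of $X$, and let $Q_1$ consist of its first $p$ columns. Define
$$\widehat C=(X^TX)^{-1}X^TY,\qquad \widehat Z=\widehat C+\mathrm i\,(X^TX)^{-1/2}Q_1^TY,\qquad \widehat\Sigma_e=\nu^{-1}Y^TQQ^TY.$$
The real and imaginary parts of $\widehat Z-C^*$ are independent centered Gaussian matrices with the same covariance $\Gamma=(X^TX)^{-1}\otimes\Sigma_e$. This match is exact although $\Sigma_e$ is unknown.

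Put $\widehat\Gamma=(X^TX)^{-1}\otimes\widehat\Sigma_e$, $\sigma^2=\|\Gamma\|$ and $\widehat\sigma^2=\|\widehat\Gamma\|$. For real $H$, let $\|H\|_\Gamma^2=\operatorname{tr}\{H^T(X^TX)^{-1}H\Sigma_e\}$, and define $\|H\|_{\widehat\Gamma}$ likewise.

### 2.2 The complex continuation of the SVD

For $Z\in\mathbb C^{p\times q}$, let
$$\mathcal D(Z)=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},$$
and let $\xi_1\ge\cdots\ge\xi_{p+q}$ be the real parts of its eigenvalues. Put $O_j=\{Z:\xi_j>\xi_{j+1}\}$ and $O_0=\mathbb C^{p\times q}$. Fix $k\le\min(p,q)$ and set $\Omega_k=O_{k-1}\cap O_k$.

On $\Omega_k$ the $k$th eigenvalue $\lambda$ is simple. Its real part is positive because the spectrum is symmetric about zero. Since $\mathcal D(Z)$ is symmetric, the eigenvector can be normalized by $w^Tw=1$, and it is then locally holomorphic and unique up to sign. Writing $w=2^{-1/2}(l^T,r^T)^T$, we have
$$Zr=\lambda l,\qquad Z^Tl=\lambda r,\qquad l^Tl=r^Tr=1.$$
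For real $Z$ this is the $k$th SVD layer. Thus $C^*\in\Omega_k$ exactly when $d_k^*$ is positive and simple.

Our targets are $\theta=f(C^*)$ with
$$f=\psi\,b^Tw,\qquad \psi=1\quad\text{or}\quad\psi=\lambda m^{1/2},\qquad m=l^TAl.\tag{2}$$
Here $b$ is a given real vector and $A$ is a given real positive definite matrix, with $A=I_p$ when $\psi=1$. The choice $b=\sqrt2(0^T,a^T)^T$ gives $a^Tr_k^*$ when $\psi=1$, and gives $a^Tv_k^*$ when $\psi=\lambda m^{1/2}$ and $A=\widehat\Sigma$. Linear functionals of $l_k^*$ and $d_k^*l_k^*$ arise in the same way. We work on
$$\Omega=\{Z\in\Omega_k:\operatorname{Re}m>0\},$$
where $f^2$ is holomorphic and $f$ is locally holomorphic up to sign.

**Definition 1.** An open set in $\mathbb C^N$, not necessarily connected, is *pseudoconvex* if it carries a continuous plurisubharmonic function with compact sublevel sets. Such a function is called an exhaustion.

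**Proposition 1.** *The sets $O_j$, their intersections, and $\Omega$ are pseudoconvex.*

Let $P=ww^T$ and $R(z)=\{zI-\mathcal D(Z)\}^{-1}(I-P)$. This reduced resolvent extends holomorphically to $z=\lambda$, and we write $R=R(\lambda)$. With $\bar A=2\operatorname{diag}(A,0)$, first-order perturbation gives
$$\langle\nabla f,H\rangle=\psi\,\widetilde y^{\,T}\mathcal D(H)w,\qquad
\widetilde y=\begin{cases}Rb,&\psi=1,\\ Rb+(b^Tw)(w/\lambda+R\bar Aw/m),&\psi=\lambda m^{1/2}.\end{cases}\tag{3}$$

### 2.3 The IRIS confidence set and interval

Fix $\epsilon\in(0,1/2]$ and let $\chi^2_{\nu,\epsilon}$ be the lower $\epsilon$-quantile of $\chi^2_\nu$. Define
$$\kappa=\{2\log(1/\epsilon)\}^{1/2},\qquad \tau=\kappa\widehat\sigma(\nu/\chi^2_{\nu,\epsilon})^{1/2},\qquad B=\{Z:\|Z-\widehat Z\|_F\le\tau\}.$$
The basic confidence set is
$$\mathcal C_0=\{x\in\mathbb R:x^2\in f^2(B)\}\ \text{ if }B\subset\Omega,\qquad \mathcal C_0=\mathbb R\ \text{ otherwise}.$$

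To reach the efficient length, we studentize the linear part of $f$ and use the ball only for the remainder. Call $B$ *regular* if $B\subset\Omega$ and a continuous branch of $w$ satisfies $\sup_B\|w-w(\widehat Z)\|<1/2$. For a regular ball, let $\omega$ be any upper bound on $\sup_B\|\nabla f-\nabla f(\widehat Z)\|_F$, and put
$$\widehat s=\|\operatorname{Re}\nabla f(\widehat Z)\|_{\widehat\Gamma},\qquad \widehat e=\sqrt2\,\|\operatorname{Im}\nabla f(\widehat Z)\|_F+4\omega.$$
With $t_\alpha$ the upper $\alpha/2$-quantile of Student's $t_\nu$ law, the IRIS interval is
$$\mathcal C=\operatorname{Re}f(\widehat Z)\pm\big\{t_\alpha\widehat s+(t_\alpha\widehat\sigma+\tau)\widehat e\big\}.\tag{4}$$
We set $\mathcal C=\mathbb R$ if $B$ is not regular, or if its regularity cannot be certified.

The next proposition certifies regularity and supplies $\omega$ without any optimization over $B$.

**Proposition 2.** *Suppose $\widehat Z\in\Omega$. Evaluate at $\widehat Z$ the quantities $\beta=\|w\|^2$, $\rho=\sup_{y\in\mathbb R}\|R(\lambda+\mathrm iy)\|$ and*
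$$h=\frac{\min(1,\operatorname{Re}m/\|A\|)}{112\rho\beta^2},\qquad K=6|\psi|\big(|b^Tw|+\|Rb\|/\rho\big).$$
*If $\tau\le h/2$, then $B$ is regular and one may take $\omega=16K\tau/h^2$.*

The number $\rho$ is the $L_\infty$ norm of a rational matrix function and can be found by bisection [3]. Apart from this, (4) needs only standard matrix computations. It uses neither a rank estimate nor a penalized initial estimator.

## 3 Finite-sample and asymptotic properties

### 3.1 Technical conditions

A star denotes evaluation at $C^*$. When $C^*\in\Omega$, define
$$s=\|\nabla f(C^*)\|_\Gamma,\qquad \eta=\sigma\|R^*\|_F=\sigma\Big\{\sum_j(d_k^*-\mu_j)^{-2}\Big\}^{1/2},$$
where the $\mu_j$ are the eigenvalues of $\mathcal D(C^*)$ other than $d_k^*$. Then $s^2$ is the Cramér–Rao bound for $\theta$ in model (1).

**Condition 1.** $E\sim N(0,I_n\otimes\Sigma_e)$ for some $\Sigma_e\ne0$.

**Condition 2.** $X$ has rank $p\le n/2$.

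**Condition 3.** As $n\to\infty$, we have $C^*\in\Omega$, $\eta\to0$, $\operatorname{tr}\Sigma_e=O(n\|\Sigma_e\|)$ and $\|A\|=O(m^*)$.

Coverage uses only Conditions 1 and 2. Condition 3 enters only the analysis of length.

### 3.2 Finite-sample theory of IRIS

We begin with a result about an arbitrary Gaussian mean.

**Theorem 1.** *Let $\widehat z=\mu+g_1+\mathrm ig_2$, where $\mu\in\mathbb R^N$ and $g_1,g_2$ are independent $N(0,\Gamma)$ vectors. For $\kappa>0$, let*
$$\mathcal E=\{\widehat z+\Gamma^{1/2}u:u\in\mathbb C^N,\ \|u\|\le\kappa\}.$$
*Let $\Omega\subset\mathbb C^N$ be any pseudoconvex set.*

*(a) If $\mu\notin\Omega$, then $\mathbb P(\mathcal E\subset\Omega)\le e^{-\kappa^2/2}$.*

*(b) If $\mu\in\Omega$ and $f$ is holomorphic on $\Omega$, then*
$$\mathbb P\{\mathcal E\subset\Omega,\ f(\mu)\notin f(\mathcal E)\}\le e^{-\kappa^2/2}.$$

*(c) Let $\mu\in\Omega$, and let $F$ be a vector-valued holomorphic map on $\Omega$ with $F(\mu)$ real. With probability at least $1-e^{-\kappa^2/2}$, either $\mathcal E\not\subset\Omega$ or some $z\in\mathcal E$ satisfies $\|\operatorname{Re}F(z)-F(\mu)\|=\|\operatorname{Im}F(z)\|$.*

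For $\Omega=\mathbb C^N$, part (b) is the codimension-one case of Klartag's inequality [10]. Equality holds there for linear $f$ with positive variance, so the bound is sharp. Part (c) says that the imaginary part measures the error of the real part.

Neither the imaginary noise nor pseudoconvexity can simply be dropped. Take $\mu=0$ and $\Gamma=I_N$. A real ball around $g_1$ needs radius about $\sqrt N$ to reach a zero of $\sum_jz_j^2$. Likewise, (a) fails for $\Omega=\mathbb C^N\setminus\{0\}$ when $N\ge2$.

**Theorem 2.** *Assume Conditions 1 and 2, and let $q$, $C^*$ and $k\le\min(p,q)$ be arbitrary.*

*(a) If $d_k^*$ is positive and simple, then*
$$\mathbb P(\theta\in\mathcal C_0)\ge1-2\epsilon,\qquad \mathbb P(\theta\in\mathcal C)\ge1-\alpha-4\epsilon.$$
*Whenever $\mathcal C\neq\mathbb R$, the sign of $w^*$ is chosen so that $w^{*T}\operatorname{Re}w(\widehat Z)\ge0$.*

*(b) Otherwise, $\mathcal C_0=\mathcal C=\mathbb R$ with probability at least $1-2\epsilon$.*

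Theorem 2 holds at every level. A Bonferroni correction therefore gives simultaneous intervals over responses and layers, and hence response selection with familywise error control.

Theorem 1(b) and Proposition 1 also cover other targets. The set $f(B)$, replaced by the whole line when $B$ leaves the relevant domain, has coverage at least $1-2\epsilon$ for the singular value $d_k^*$. The same holds for block quantities such as $\sum_{i=j+1}^k(a^Tr_i^*)^2$. These extend holomorphically to $O_j\cap O_k$ through the spectral projector, so ties inside the block are allowed.

### 3.3 Asymptotic theory of IRIS

Define the second-order scale
$$\zeta=\sigma\psi^*\big(\eta\|R^*b\|+\varrho\,|b^Tw^*|\big),\qquad
\varrho=\begin{cases}\sigma\|(R^*)^2\|_F,&\psi=1,\\ \eta\|R^*\|,&\psi=\lambda m^{1/2}.\end{cases}$$

**Theorem 3.** *Assume Conditions 1–3. Let $\alpha\to\alpha_0\in(0,1)$, and choose $\epsilon$ so that $\kappa\eta\to0$ and $\kappa^2=o(n)$. Then Proposition 2 applies with probability tending to one, and the resulting interval (4) has half-length*
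$$z_{\alpha_0/2}\,s\{1+o_p(1)\}+O_p(\kappa^2\zeta),$$
*where $z_{\alpha_0/2}$ is the upper normal quantile. Moreover, with the sign convention of Theorem 2,*
$$\operatorname{Re}f(\widehat Z)-\theta=\langle\nabla f(C^*),\widehat C-C^*\rangle+O_p(\zeta),$$
*and the first term on the right is exactly $N(0,s^2)$.*

Take $\alpha=\alpha_0-4\epsilon$. Coverage is then at least $1-\alpha_0$ for every $C^*$. If Condition 3 holds, $\zeta=o(s)$, and $\epsilon\to0$ slowly enough, the length is asymptotically that of the oracle Wald interval. Two cases illustrate these requirements, both with $\|a\|=1$.

*Constant gaps.* Suppose that $\|\Sigma_e\|$, the eigenvalues of $\widehat\Sigma$, $d_k^*$ and its distance to the other singular values lie between positive constants. For $\theta=a^Tv_k^*$,
$$\eta=O\big(\sqrt{(p+q)/n}\big),\qquad \zeta=O\big(\sqrt{p+q}/n\big).$$
IRIS is thus efficient when $p+q=o(n)$ and $s\asymp n^{-1/2}$. The matrix may be dense and of full rank, and its latent factors may be correlated.

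*Small gaps.* Let $\theta=a^Tr_k^*$, let $\Gamma$ have bounded condition number, and let $C^*$ have rank $r_0$. Let $\delta$ be the distance from $d_k^*$ to zero and to the other singular values. Then
$$\eta^2\le\sigma^2\Big(\frac{r_0}{\delta^2}+\frac{p+q}{d_k^{*2}}\Big),\qquad
\zeta=O\Big\{\eta s+|\theta|\sigma^2\Big(\frac{\sqrt{r_0}}{\delta^2}+\frac{\sqrt{p+q}}{d_k^{*2}}\Big)\Big\}.\tag{5}$$
Given the trace bound in Condition 3, efficiency holds if $\delta\gg\sigma\sqrt{r_0}$, $d_k^*\gg\sigma\sqrt{p+q}$, and the last term in (5) is $o(s)$. Each of these three requirements is weaker than its counterpart in [1, Theorem 2.2], and none is needed here for coverage.

## 4 Discussions

The restriction $p\le n/2$ provides enough residuals for an imaginary copy of the noise. It can be relaxed in two situations.

- If $\Sigma_e$ is known, the copy can be simulated. Theorem 2 then holds by the same proof with $\tau=\kappa\sigma$, $\widehat\Gamma=\Gamma$ and a normal quantile. Using the identity design gives intervals for the SVD of $XC^*$, for any $X$ and $p$.
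- An independent sample may be used to select between $k$ and $n/2$ linearly independent covariates. If they include all active covariates with probability $1-\epsilon'$, Theorem 2 holds with an additional error $\epsilon'$.

We have not treated sparse designs with $p>n$ without such screening, non-Gaussian noise, or the length when $\eta$ does not vanish. In finite samples the interval depends on the choice of $Q_1$. The constants in Proposition 2 are crude, so useful intervals at moderate sample sizes will probably need a sharper bound for $\omega$. We report no numerical experiments.

---

# Supplementary Material

Section A proves the main results, and Section B proves three lemmas used there. The letter $c$ denotes positive constants that may change from line to line.

## A Proofs of Theorems 1–3 and Propositions 1–2

### A.1 Proof of Theorem 1

**Part (a).** Pull $\Omega$ back by $u\mapsto\mu+\Gamma^{1/2}u$. By Lemma 1, we may assume that $\mu=0\notin\Omega$ and $\Gamma=I_N$. Let $\mathsf d(z)$ be the distance from $z$ to $\Omega^c$. We must bound $\mathbb P\{\mathsf d(\widehat z)>\kappa\}$. In this proof, gradients and Laplacians are real ones on $\mathbb R^{2N}$.

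Oka's theorem states that $-\log\mathsf d$ is plurisubharmonic on a pseudoconvex set [6, Theorem 2.6.7]. In particular, $\Delta\log\mathsf d\le0$ on $\Omega$ as a distribution. Hence
$$\int_\Omega \mathsf d^{-1}\nabla\mathsf d\cdot\nabla\phi\ge0$$
for every nonnegative Lipschitz $\phi$ with compact support in $\Omega$. Also, $\|\nabla\mathsf d\|=1$ almost everywhere on $\Omega$, and $\nabla\mathsf d=0$ almost everywhere on $\Omega^c$.

Let $p_t$ be the density of $N(0,tI_{2N})$. Let $\chi\ge0$ be a $C^1$ function on $[0,\infty)$ with $\chi(0)=0$ and $|\chi'(x)|\le cx$. Taking $\phi=\chi(\mathsf d)p_t$ gives
$$-\int_\Omega\frac{\chi(\mathsf d)}{\mathsf d}\nabla\mathsf d\cdot\nabla p_t\le\int_\Omega\frac{\chi'(\mathsf d)}{\mathsf d}\,p_t.\tag{A.1}$$
To justify this choice, multiply $\phi$ by $\min\{1,(\mathsf d/x_0-1)_+\}$ and by a cutoff at infinity. The second cutoff is removed by Gaussian decay. The first adds a term bounded by $c\int p_t\mathbf 1\{x_0<\mathsf d<2x_0\}$, which vanishes as $x_0\to0$.

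Let $\varphi$ be smooth and nondecreasing on $[0,\infty)$, and constant near $0$ and near $\infty$. For $\gamma\sim N(0,I_2)$, put
$$U(t,x)=\mathbb E\,\varphi\big(\|(x,0)^T+\sqrt t\,\gamma\|\big).$$
This is a radial solution of the planar heat equation, so $\partial_tU=(2x)^{-1}\partial_x(x\partial_xU)$. The functions $\partial_xU/x$ and $\partial_x^2U$ are bounded. Stochastic monotonicity gives $\partial_xU\ge0$ and $\partial_tU(t,0)\ge0$.

Define $J(t)=\int U(1-t,\mathsf d)\,p_t$. Since $\partial_tp_t=\Delta p_t/2$, integration by parts gives
$$J'(t)=-\int(\partial_tU)\,p_t-\frac12\int_\Omega(\partial_xU)\,\nabla\mathsf d\cdot\nabla p_t,$$
with the derivatives of $U$ evaluated at $(1-t,\mathsf d)$. By (A.1) with $\chi(x)=x\,\partial_xU(1-t,x)$, the second term is at most $\int_\Omega(\partial_tU)p_t$. Therefore
$$J'(t)\le-(\partial_tU)(1-t,0)\int_{\Omega^c}p_t\le0.$$
As $\mathsf d(0)=0$, we obtain
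$$\mathbb E\,\varphi\{\mathsf d(\widehat z)\}=J(1)\le J(0+)=\mathbb E\,\varphi(\|\gamma\|).$$
Letting $\varphi$ increase to the indicator of $(\kappa,\infty)$ proves (a), because $\mathbb P(\|\gamma\|>\kappa)=e^{-\kappa^2/2}$.

**Part (b).** The set $\{z\in\Omega:f(z)\ne f(\mu)\}$ is pseudoconvex by Lemma 1 and omits $\mu$. Apply (a) to it.

**Part (c).** Apply (b) to $\{F-F(\mu)\}^T\{F-F(\mu)\}$. The real part of this function is $\|\operatorname{Re}F-F(\mu)\|^2-\|\operatorname{Im}F\|^2$. ∎

### A.2 Proof of Theorem 2

Theorem 1 applies to $\widehat Z$ with $\mu=C^*$ and $e^{-\kappa^2/2}=\epsilon$. If $u$ is a leading unit eigenvector of $\Sigma_e$, then $\|\widehat\Sigma_e\|\ge u^T\widehat\Sigma_eu\sim\|\Sigma_e\|\chi_\nu^2/\nu$. Hence $\tau\ge\kappa\sigma$, and so $\mathcal E\subset B$, with probability at least $1-\epsilon$.

Part (b) now follows from Proposition 1 and Theorem 1(a). The claim about $\mathcal C_0$ follows from Theorem 1(b) applied to $f^2$.

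For $\mathcal C$, fix a sign of $w^*$ and let
$$\Omega'=\{Z\in\Omega:(w^{*T}w)^2\notin(-\infty,0]\}.$$
This set contains $C^*$ and is pseudoconvex by Lemma 1. On it, choose the branch with $\operatorname{Re}(w^{*T}w)>0$, which makes $f$ holomorphic. Put $\nabla^*=\nabla f(C^*)$, a real matrix, and
$$f_0(Z)=f(Z)-\langle\nabla^*,Z-C^*\rangle.$$
By Theorem 1, the following statements hold together with probability at least $1-4\epsilon$:

1. $\mathcal E\subset B$.
2. If $\mathcal E\subset\Omega$, some $Z_1\in\mathcal E$ has $\{w^{*T}w(Z_1)\}^2=1$.
3. If $\mathcal E\subset\Omega'$, some $Z_2\in\mathcal E$ has $f_0(Z_2)=\theta$.
4. If $\mathcal E\subset\Omega'$, some $Z_3\in\mathcal E$ has $\|\nabla f(Z_3)-\nabla^*\|_F=\sqrt2\|\operatorname{Im}\nabla f(Z_3)\|_F$.

Suppose they hold and $B$ is regular. Take the branch on $B$ with $w^{*T}w(Z_1)=1$. Regularity gives $|w^{*T}w-1|<1$ on $B$. Thus $B\subset\Omega'$ and the two choices of branch agree. The opposite branch reflects the interval and, by the sign convention, also reflects $\theta$, so it needs no separate treatment.

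Statement 4 gives
$$\sup_B\|\nabla f-\nabla^*\|_F\le2\omega+\sqrt2\big\{\|\operatorname{Im}\nabla f(\widehat Z)\|_F+\omega\big\}\le\widehat e.$$
Integrating $\nabla f_0$ from $Z_2$ to $\widehat Z$ and taking real parts yields the first of the bounds
$$\big|\operatorname{Re}f(\widehat Z)-\theta-\langle\nabla^*,\widehat C-C^*\rangle\big|\le\tau\widehat e,\qquad \|\nabla^*\|_{\widehat\Gamma}\le\widehat s+\widehat\sigma\widehat e.\tag{A.2}$$
The second is the triangle inequality.

It remains to show that
$$\mathbb P\big(|\langle\nabla^*,\widehat C-C^*\rangle|>t_\alpha\|\nabla^*\|_{\widehat\Gamma}\big)\le\alpha.\tag{A.3}$$
This is trivial if $s=0$. Otherwise we use the convexity argument of [14]. The linear term is $N(0,s^2)$ and is independent of $\widehat\Sigma_e$. Diagonalizing $\Sigma_e^{1/2}\nabla^{*T}(X^TX)^{-1}\nabla^*\Sigma_e^{1/2}$ shows that $\|\nabla^*\|_{\widehat\Gamma}^2/s^2$ is a convex combination of $\chi^2_\nu/\nu$ variables. The map $x\mapsto\mathbb P\{|N(0,1)|>t_\alpha\sqrt x\}$ is convex, so Jensen's inequality gives (A.3). Combining (A.2) and (A.3) completes the proof. ∎

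### A.3 Proof of Theorem 3

The procedure is equivariant under rescaling of $Y$ and of $A$, so assume $\sigma=\|A\|=1$. Put
$$\ell=\tfrac12\|(R^*)^2\|_F^{-1/2}.$$
We use the elementary bounds
$$\ell^{-1}\le2\eta,\qquad \ell^{-2}\le4\varrho,\qquad (2d_k^*)^{-1}\le\|R^*\|\le\eta.\tag{A.4}$$
Write $x=b^Tw$, $y=Rb$ and $u=R\bar Aw$. Unstarred quantities are evaluated at $\widehat Z$. Lemmas 2 and 3 show that $\widehat Z\in\Omega_k$ with probability tending to one and that, for a suitable sign,
$$\begin{gathered}
\rho=O_p(\ell^{-1}),\qquad |\lambda-d_k^*|=O_p(1),\qquad \|w-w^*\|=O_p(\eta),\\
\|y-y^*\|=O_p(\eta\|y^*\|+\ell^{-2}|x^*|),\qquad |x-x^*|=O_p(\|y^*\|+\ell^{-2}|x^*|),\\
\|u-u^*\|=O_p(\eta\|R^*\|).
\end{gathered}\tag{A.5}$$

**(1) The gradient.** Since $m=w^T\bar Aw$ and $m^*\ge c$, each of $\lambda/d_k^*$, $m/m^*$ and $\psi/\psi^*$ equals $1+O_p(\eta)$. In particular, $\widehat Z\in\Omega$ with probability tending to one.

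When $\psi=\lambda m^{1/2}$, the vector $w/\lambda+u/m$ has norm $O(\|R^*\|)$ at $C^*$, and it changes by $O_p(\eta\|R^*\|)$ between $C^*$ and $\widehat Z$. In both cases of (3), it follows from (A.4) and (A.5) that
$$\psi^*\big(\|\widetilde y-\widetilde y^*\|+\eta\|\widetilde y^*\|\big)=O_p(\zeta).$$
Hence $\|\nabla f(\widehat Z)-\nabla^*\|_F=O_p(\zeta)$. As $\nabla^*$ is real, also $\|\operatorname{Im}\nabla f(\widehat Z)\|_F=O_p(\zeta)$.

**(2) The certificate.** By [11], $\mathbb E\|\widehat\Sigma_e\|\le c(\|\Sigma_e\|+\operatorname{tr}\Sigma_e/\nu)$, so $\widehat\sigma=O_p(1)$. The bound $\mathbb P(\chi_\nu^2\le\nu-2\sqrt{\nu t})\le e^{-t}$ of [12] gives $\nu/\chi^2_{\nu,\epsilon}=O(1)$. Thus $\tau=O_p(\kappa)$.

Also $h^{-1}=O_p(\rho)$, so $\tau/h=O_p(\kappa\eta)=o_p(1)$ and Proposition 2 applies. By (A.4) and (A.5),
$$\omega=O_p\big\{\kappa\psi^*(\rho^2|x|+\rho\|y\|)\big\}=O_p(\kappa\zeta).$$
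Therefore $\widehat e=O_p(\kappa\zeta)$.

**(3) Conclusion.** The chi-square representation in Section A.2 gives $\|\nabla^*\|_{\widehat\Gamma}=s\{1+O_p(\nu^{-1/2})\}$. Hence $\widehat s=s\{1+o_p(1)\}+O_p(\zeta)$, and the formula for the half-length follows from (4).

The point estimate does not depend on $\epsilon$. Applying (A.2) with a fixed, arbitrarily small $\epsilon$ gives its expansion.

Finally we verify (5). Let $\psi=1$ and $b=\sqrt2(0^T,a^T)^T$, and split $y^*$ into blocks $y_{(1)},y_{(2)}$. By (3),
$$\nabla^*=2^{-1/2}\big(y_{(1)}r_k^{*T}+l_k^*y_{(2)}^T\big).$$
The vector $y^*$ is orthogonal to $w^*$, and its inner product with $2^{-1/2}(l_k^{*T},-r_k^{*T})^T$ is $-\theta/(2d_k^*)$. Consequently
$$\|y^*\|^2=2\|\nabla^*\|_F^2+\theta^2/(4d_k^{*2}).$$
Moreover, $r_0-1$ of the $\mu_j$ are positive and at distance at least $\delta$ from $d_k^*$, while the others are nonpositive. Together with $s\asymp\sigma\|\nabla^*\|_F$ and $\delta\le d_k^*$, these facts give (5). ∎

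### A.4 Proof of Proposition 1

The gap $\xi_j-\xi_{j+1}$ is continuous on $\mathbb C^{p\times q}$. On $O_j$, the spectral projector $\Pi$ for the first $j$ eigenvalues is holomorphic. The spectral radii of $e^{-\mathcal D(Z)}\Pi$ and $e^{\mathcal D(Z)}(I-\Pi)$ are $e^{-\xi_j}$ and $e^{\xi_{j+1}}$.

Vesentini's theorem [18] states that the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic. Thus $\xi_{j+1}-\xi_j$ is plurisubharmonic on $O_j$. So is $-\log(\xi_j-\xi_{j+1})$, which is a convex increasing function of it. Hence
$$\max\{-\log(\xi_j-\xi_{j+1}),\ \|Z\|_F^2\}$$
is an exhaustion of $O_j$. The other claims follow from Lemma 1, since $m$ is holomorphic on $\Omega_k$. ∎

### A.5 Proof of Proposition 2

Let $G(z)=\{zI-\mathcal D(\widehat Z)\}^{-1}=R(z)+P/(z-\lambda)$ and $h_0=1/(8\rho\beta)$. Note that $\|P\|=\beta\ge1$. A Neumann series gives $\|R(z)\|\le2\rho$ on the strip $|\operatorname{Re}(z-\lambda)|\le1/(2\rho)$. On the part of this strip where $|z-\lambda|\ge1/(2\rho)$, we therefore have $\|G(z)\|\le1/(2h_0)$.

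Let $\|H\|_F\le h_0$ and $\mathcal H=\mathcal D(H)$. A subscript $H$ denotes evaluation at $\widehat Z+H$. On the same region, $G_H=(I-G\mathcal H)^{-1}G$ exists, with
$$\|G_H\|\le1/h_0,\qquad \|G_Hb\|\le2\|Gb\|.$$
By continuity of the spectrum, $\widehat Z+H\in\Omega_k$ and $|\lambda_H-\lambda|<1/(2\rho)$.

Let $\operatorname{av}$ denote the average over the circle $|z-\lambda|=1/(2\rho)$. Since $G_Hw=(w+G_H\mathcal Hw)/(z-\lambda)$ and $G_H$ is symmetric, the Riesz formula gives
$$P_Hw=w+\operatorname{av}(G_H\mathcal Hw),\qquad w^TP_Hw=1+\operatorname{av}\frac{w^T\mathcal HG_H\mathcal Hw}{z-\lambda}.$$
Thus $\|P_Hw\|\le2\beta^{1/2}$ and $|w^TP_Hw-1|\le2\rho\beta h_0=1/4$. So $w_H=P_Hw/(w^TP_Hw)^{1/2}$ is a holomorphic branch, and $\|w_H\|^2\le16\beta/3$.

On the circle, $\|Gb\|\le2\|Rb\|+2\rho\beta^{1/2}|b^Tw|$. It follows that
$$|b^Tw_H|\le\frac2{\sqrt3}\Big(\frac32|b^Tw|+\frac{\|Rb\|}{2\rho}\Big)\le2\Big(|b^Tw|+\frac{\|Rb\|}\rho\Big).$$
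The bound on $\|w_H\|$ and the Schwarz lemma give
$$\|w_H-w\|\le3.4\,\beta^{1/2}\|H\|_F/h_0,\qquad |m_H-m|\le13\|A\|\beta\|H\|_F/h_0.$$
For $\|H\|_F\le h$, these are less than $1/4$ and $\operatorname{Re}m$, respectively. This proves regularity.

Because $-\lambda$ is also an eigenvalue, $\rho\ge1/(2|\lambda|)$, and so $|\lambda_H|\le2|\lambda|$. Hence $|\psi_H|\le3|\psi|$ and $|f|\le K$ on the ball of radius $h$. Cauchy's inequality on bidiscs of radius $h/4$ bounds the second derivative of $f$ in any two unit directions by $16K/h^2$ on the ball of radius $h/2$. Integrating over a segment of length at most $\tau$ gives the stated $\omega$. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Finite intersections and affine preimages of pseudoconvex sets are pseudoconvex. If $\Omega$ is pseudoconvex, $f$ is holomorphic on $\Omega$, and $V\subsetneq\mathbb C$ is open, then $f^{-1}(V)$ is pseudoconvex.*

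*Proof.* Let $\phi,\phi_1,\phi_2$ be exhaustions. Use $\max(\phi_1,\phi_2)$ for an intersection, and $\max(\phi\circ L,\|z\|^2)$ for the preimage under an affine map $L$. For the last claim use $\max\{\phi,-\log\operatorname{dist}(f,V^c)\}$. Its second term is continuous and is the supremum of the pluriharmonic functions $-\log|f-v|$ over $v\notin V$. ∎

### B.2 Lemma 2 and its proof

The next two lemmas use the normalization and notation of Section A.3. We follow resolvents along a Brownian path, as is done for Hermitian matrices in [19]. For complex Brownian motion they are local martingales.

Let $Z_t=C^*+\sum_jH_jW_j(t)$, where $H_j=\Gamma^{1/2}e_j$ and the $W_j$ are independent complex Brownian motions with standard real and imaginary parts. Then $Z_1$ has the law of $\widehat Z$. Put $\mathcal H_j=\mathcal D(H_j)$.

For holomorphic $F$, the process $F(Z_t)$ is a local martingale. Its quadratic variation grows at the *rate* $2\sum_j\|F'(H_j)\|_F^2$, which is also the drift of $\|F(Z_t)\|_F^2$. For matrices $L_1,L_2$,
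$$\sum_j\|L_1\mathcal H_jL_2\|_F^2\le2\|L_1\|_F^2\|L_2\|_F^2,\qquad \sum_j|\operatorname{tr}(L_1\mathcal H_j)|^2\le2\|L_1\|_F^2.\tag{B.1}$$
Indeed, the map $e\mapsto\mathcal D(\Gamma^{1/2}e)$ has operator norm at most $\sqrt2$. The maps $M\mapsto L_1ML_2$ and $M\mapsto\operatorname{tr}(L_1M)$ have Hilbert–Schmidt norms $\|L_1\|_F\|L_2\|_F$ and $\|L_1\|_F$.

**Lemma 2.** *If $\eta\to0$, then with probability tending to one $Z_t\in\Omega_k$ for all $t\le1$. Moreover, $\rho(Z_1)=O_p(\ell^{-1})$.*

*Proof.* **(1) One spectral point.** Fix $z$. Let $G=\{zI-\mathcal D(Z_t)\}^{-1}$ and $M_{2i}(t)=\operatorname{tr}(GG^H)^i$, and suppose that $M_2(0)\le1/32$. We have $G'(H_j)=G\mathcal H_jG$. By (B.1), $M_2$ has drift at most $4M_2^2$, and its martingale part has rate at most $8M_6$.

Only terms with one $dG$ and one $dG^H$ contribute to the drift of $M_6$. There are nine, each of the form
$$2\sum_j\big\|(GG^H)^{(2-i)/2}G\mathcal H_jG(G^HG)^{i/2}\big\|_F^2\le4M_{6-2i}M_{2+2i}\le4M_2M_6,\qquad i\in\{0,1,2\}.$$
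The last step uses $M_4^2\le M_2M_6$.

Stop at the first time $T$ when $M_2=1/16$. Then $e^{-3t}M_6(t\wedge T)$ is a supermartingale. For $T\le1$, the martingale part of $M_2$ must reach $1/16-1/32-1/64=1/64$. By Doob's inequality this has probability at most $cM_6(0)$. Since $\|G\|^6\le M_6$, the maximal inequality for supermartingales gives
$$\mathbb P\Big(\sup_{t\le1}\|G\|\ge\vartheta\Big)\le cM_6(0)\vartheta^{-6},\qquad 0<\vartheta\le1.\tag{B.2}$$

**(2) A net.** Put $\Delta_j=|\mu_j-d_k^*|$. Then $\sum_j(\ell/\Delta_j)^4=1/16$, and so $\Delta_j\ge2\ell$. Let
$$\mathcal S=\{z:|\operatorname{Re}z-d_k^*|\le\ell,\ |z-d_k^*|\ge\ell/4\}.$$
For $z\in\mathcal S$,
$$|z-\mu_j|\ge c(\Delta_j+|\operatorname{Im}z|),\qquad |z-d_k^*|\ge c(\ell+|\operatorname{Im}z|).$$
In particular, $M_2(0)\le c\eta^2\le1/32$ for large $n$.

Fix $L\ge1$ and set $\vartheta=L/\ell$, which is eventually at most $1$. A maximal $(2\vartheta)^{-1}$-separated subset of $\mathcal S$ has at most $cL^2$ points in each horizontal band of height $\ell$. The sum of $M_6(0)$ over this net is at most
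$$cL^2\sum_{i\ge0}\Big\{(\ell+i\ell)^{-6}+\sum_j(\Delta_j+i\ell)^{-6}\Big\}\le cL^2\ell^{-6}\Big\{1+\sum_j(\ell/\Delta_j)^5\Big\}\le cL^2\ell^{-6}.$$
The smallest singular value of $zI-\mathcal D(Z_t)$ is 1-Lipschitz in $z$. By (B.2), with probability at least $1-cL^{-4}$ we therefore have $\|G\|\le2\vartheta$ for all $z\in\mathcal S$ and $t\le1$.

On this event no eigenvalue enters $\mathcal S$. Thus $k-1$ eigenvalues stay to the right of the strip, and exactly one stays in the disc of radius $\ell/4$ about $d_k^*$. Hence $Z_t\in\Omega_k$.

The Riesz formula gives $\|P\|\le L/2$. Consequently $R(z)=G-P/(z-\lambda)$ has norm at most $4\vartheta$ on the part of the strip where $|z-d_k^*|\ge\ell/2$. The maximum principle extends this bound to the whole strip. So $\rho\le4L/\ell$, and $L$ is arbitrary. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *If $\eta\to0$, the bounds on $\lambda,w,x,y,u$ in (A.5) hold at $Z_1$, for the branch continued along the path.*

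*Proof.* Differentiating $\mathcal Dw=\lambda w$, $w^Tw=1$, $(\lambda I-\mathcal D)R=I-P$ and $PR=0$ in a direction $\mathcal H=\mathcal D(H)$ gives the standard formulas [8]
$$\lambda'=w^T\mathcal Hw,\qquad w'=R\mathcal Hw,\qquad R'=R\mathcal HR-\lambda'R^2-R^2\mathcal HP-P\mathcal HR^2.\tag{B.3}$$
They also yield (3).

Let $S=\operatorname{tr}(RR^H)^2$, so that $S^*=(2\ell)^{-4}$. Hölder's inequality gives $\|R^2\|_F^2\le S$ and $\|R\bar AR\|_F^2\le4S$. Let $T$ be the first time that $Z_t$ leaves $\Omega_k$ or one of the inequalities
$$\|w-w^*\|<1,\qquad \|R\|_F<2\eta,\qquad S<2S^*$$
fails.

**(1) The stopping time.** Before $T$, (B.1) and (B.3) bound the rates of $\lambda$, $w$ and $R$ by $c$, $c\eta^2$ and $c\eta^4$. Applied to each of the four terms of $R'$, they also give
$$\sum_j\big\{\|R^HR'(H_j)\|_F^2+\|R'(H_j)R^H\|_F^2\big\}\le c\eta^2S.$$
The drift of $S$ is four times the left side. Its martingale increment is $4\operatorname{Re}\operatorname{tr}(R^HRR^H\,dR)$, which by Cauchy–Schwarz has rate at most $c\eta^2S^2$.

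Doob's inequality now shows that, uniformly before $T\wedge1$,
$$|\lambda-d_k^*|=O_p(1),\qquad \|w-w^*\|+\eta^{-1}\|R-R^*\|_F+|S/S^*-1|=O_p(\eta).$$
Together with Lemma 2, this gives $\mathbb P(T>1)\to1$.

**(2) The linear functionals.** By (B.3),
$$\begin{aligned}
x'&=y^T\mathcal Hw,\\
y'&=R\mathcal Hy-\lambda'Ry-xR^2\mathcal Hw-P\mathcal HRy,\\
u'&=R\mathcal Hu-\lambda'Ru-mR^2\mathcal Hw-P\mathcal HRu+R\bar AR\mathcal Hw.
\end{aligned}$$
Before $T$, the rates of $x$, $y$ and $u$ are therefore at most
$$c\|y\|^2,\qquad c(\eta^2\|y\|^2+\ell^{-4}|x|^2),\qquad c(\eta^2\|u\|^2+\ell^{-4}).$$

All expectations below refer to the stopped processes at times $t\le1$. Gronwall's inequality applied to $\|y\|^2+\ell^{-4}|x|^2$ gives
$$\mathbb E\|y\|^2\le c(\|y^*\|^2+\ell^{-4}|x^*|^2).$$
Integrating the rate of $x$ gives the same bound for $\mathbb E|x-x^*|^2$. Integrating the rate of $y$ and using $\ell^{-1}\le2\eta$ then yields
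$$\mathbb E\|y-y^*\|^2\le c(\eta^2\|y^*\|^2+\ell^{-4}|x^*|^2).$$
In the same way,
$$\mathbb E\|u-u^*\|^2\le c(\eta^2\|u^*\|^2+\ell^{-4})\le c\eta^2\|R^*\|^2,$$
because $\|u^*\|\le2\|R^*\|$ and $\ell^{-2}\le4\eta\|R^*\|$. Markov's inequality completes the proof. ∎
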